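# Subtyping in DHOL: A Corrected Translation Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rothgang and Rabe extend dependently typed higher-order logic (DHOL) by refinement and quotient types and state that its translation to HOL is sound and complete. As printed, this cannot be proved: completeness is false, and soundness would make the calculus inconsistent.

We give counterexamples and a short proof of a corrected theorem. The corrections add one congruence axiom per type symbol to the translation, turn typing presuppositions into premises, and remove the subtyping axiom for quotiented codomains. All the stated completeness invariants then hold. Soundness holds under the original hypothesis that type symbols are inhabited, provided DHOL may choose representatives of quotients. Its proof interprets all of HOL inside DHOL, so HOL derivations need not be normalized.

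## 1 Introduction and Related Work

**Motivation.** DHOL gets its automation by erasing type dependencies and passing the result to a HOL prover. A partial equivalence relation (PER) for each type retains the erased information. The translation is *complete* if it preserves derivable judgments. It is *sound* if a well-typed formula is derivable whenever its translation is.

Soundness is the hard direction, because a HOL proof may use terms that come from no well-typed DHOL term. Rothgang and Rabe [1] handle this in five stages. They prove an injectivity property, define approximate preimages, assign DHOL types throughout the HOL derivation, rewrite the offending terms, and lift the result rule by rule.

**Contribution.** We give a meaning in DHOL to *every* HOL term, so that every HOL derivation becomes a DHOL derivation. One logical relation then shows that translating a formula and interpreting it back gives an equivalent formula. None of the five stages is needed.

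We do not prove the statement of [1] verbatim, because it is false. We make three changes, each answering a counterexample.

1. The PER of a type symbol must respect equality of the symbol's arguments.
2. The rules must check their typing presuppositions.
3. The axiom (∗∗) of [1] on quotiented codomains is removed. It was adopted as a form of choice, and we use an ordinary axiom schema (Rep) for choosing representatives instead.

Our soundness theorem has the hypotheses of [1]: the formula is well-typed and all type symbols are inhabited. It concludes that the formula follows from the theory and finitely many instances of (Rep). No instance is needed if type-checking the problem involves no quotients. For completeness, instances of (Rep) count as axioms of the theory and are translated with it. Neither logic is given a description or choice operator.

**Related Work.** The closest work is [1], which adapts the proof transformation of [2]. Our counterexamples refer to the preprint version of [1]. DHOL is developed further in [3] and made polymorphic in [4]. The tableau calculus of [5] relies on the translation theorem of [2].

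Our tools are known individually. PER semantics, including the use of two related environments, goes back to Allen [6]. Jacobs and Melham [7] translate dependent types into HOL. Back-translation is a standard route to conservativity, used for example in [8]. We simulate dependent pairs by de Bruijn's telescopes [9]. Our logical relation is a partial surjection in the manner of Friedman [10], and our encoding and decoding maps follow the recursion of Berger and Schwichtenberg [11]. Extending functions by means of partial elements is a device from topos theory; see [12] for a type-theoretic account.

**Overview.** Sect. 2 defines the corrected calculus and translation, and Sect. 3 explains the corrections. Sect. 4 proves completeness and Sect. 5 soundness.

## 2 Preliminaries: DHOL with Refinements and Quotients

The **grammar** is as follows. Here $\Delta$ is a *telescope*, that is, a list $x_1{:}A_1,\dots,x_k{:}A_k$.

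$$
\begin{array}{lcl}
T&::=&\circ\ \mid\ T,\,a{:}\Pi\Delta.\,\mathsf{tp}\ \mid\ T,\,c{:}A\ \mid\ T,\,\triangleright F\\
\Gamma&::=&.\ \mid\ \Gamma,\,x{:}A\ \mid\ \Gamma,\,\triangleright F\\
A,B&::=&\mathsf{bool}\ \mid\ a\,\vec t\ \mid\ \Pi x{:}A.\,B\ \mid\ A|_p\ \mid\ A/r\\
s,t,F,G&::=&c\ \mid\ x\ \mid\ \lambda x{:}A.\,t\ \mid\ s\,t\ \mid\ s=_At\ \mid\ F\Rightarrow G
\end{array}
$$

The formula $\mathsf{true}$ equates $\lambda z{:}\mathsf{bool}.\,z$ with itself, and $\forall x{:}A.\,F$ equates $\lambda x{:}A.\,F$ with $\lambda x{:}A.\,\mathsf{true}$. We put $\mathsf{false}:=\forall z{:}\mathsf{bool}.\,z$, $\neg F:=F\Rightarrow\mathsf{false}$, $F\wedge G:=\neg(F\Rightarrow\neg G)$ and $\exists:=\neg\forall\neg$. The formula $\mathrm{EqRel}(r)$ says that $r$ is reflexive, symmetric and transitive.

Subtyping $A\prec:B$ abbreviates $x{:}A\vdash x:B$. A *record* $\vec s:\Delta$ is a list of terms with $s_i:A_i[\vec x/\vec s]$ for all $i$.

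A theory or context is well-formed if each entry is well-formed over the preceding ones. Contexts also require a well-formed theory. The remaining **rules** follow, with the ambient theory and context omitted.

*Types.*

- $\mathsf{bool}\ \mathsf{tp}$.
- If $a{:}\Pi\Delta.\,\mathsf{tp}$ is declared and $\vec t:\Delta$, then $a\,\vec t\ \mathsf{tp}$.
- If $A\ \mathsf{tp}$ and $x{:}A\vdash B\ \mathsf{tp}$, then $\Pi x{:}A.\,B\ \mathsf{tp}$.
- If $A\ \mathsf{tp}$ and $p:A\to\mathsf{bool}$, then $A|_p\ \mathsf{tp}$.
- If $A\ \mathsf{tp}$, $r:A\to A\to\mathsf{bool}$ and $\mathrm{EqRel}(r)$, then $A/r\ \mathsf{tp}$.

*Type equality.*

- (cong) If $\Delta\vdash B\ \mathsf{tp}$ and $\vec s,\vec t:\Delta$ are componentwise equal, then $B[\vec x/\vec s]\equiv B[\vec x/\vec t]$.
- (congΠ) If $A\equiv A'$ and $x{:}A\vdash B\equiv B'$, then $\Pi x{:}A.\,B\equiv\Pi x{:}A'.\,B'$.
- (antisym) If $A\prec:B$ and $B\prec:A$, then $A\equiv B$.

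*Typing.*

- Constants and variables have their declared types.
- (conv) If $t:A$, and $A\equiv B$ or $B\equiv A$, then $t:B$.
- If $x{:}A\vdash t:B$, then $\lambda x{:}A.\,t:\Pi x{:}A.\,B$.
- If $f:\Pi x{:}A.\,B$ and $t:A$, then $f\,t:B[x/t]$.
- If $s,t:A$, then $(s=_At):\mathsf{bool}$.
- If $F:\mathsf{bool}$ and $\triangleright F\vdash G:\mathsf{bool}$, then $(F\Rightarrow G):\mathsf{bool}$.
- (RI) If $t:A$ and $p\,t$, then $t:A|_p$.
- (RE) If $t:A|_p$, then $t:A$.
- (QI) If $t:A$, then $t:A/r$.
- (QE) We have $t[x/s]:B[x/s]$ if $s:A/r$ and

$$
\begin{aligned}
x{:}A,\ \triangleright x=_{A/r}s&\ \vdash\ t:B,\\
x{:}A,\ \triangleright x=_{A/r}s,\ x'{:}A,\ \triangleright x'=_{A/r}s&\ \vdash\ t=_Bt[x/x'].
\end{aligned}
$$

*Validity.*

- Axioms and assumptions hold. Implication has its usual introduction and elimination rules.
- Equality is reflexive and symmetric and satisfies $\beta$ and $\eta$.
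- (ξ) If $x{:}A\vdash s=_Bt$ and $A\equiv A'$, then $\lambda x{:}A.\,s=_{\Pi x:A.B}\lambda x{:}A'.\,t$.
- (app) If $f=_{\Pi x:A.B}g$ and $s=_At$, then $f\,s=_{B[x/s]}g\,t$.
- If $F=_{\mathsf{bool}}G$ and $G$, then $F$.
- (cases) If $p\,\mathsf{true}$, $p\,\mathsf{false}$ and $t:\mathsf{bool}$, then $p\,t$.
- (RP) If $t:A|_p$, then $p\,t$.
- (R=) If $s=_At$ and $p\,s$, then $s=_{A|_p}t$.
- (Q=) If $s,t:A$ and $A/r\ \mathsf{tp}$, then $(s=_{A/r}t)=_{\mathsf{bool}}r\,s\,t$.

**Presuppositions.** Every judgment displayed in one of these rules, including its conclusion, contributes further premises. Its context must be well-formed, and so must the types in a typing or a type equation. An asserted formula must have type $\mathsf{bool}$. Where a rule schema asserts an equation $s=_At$, it also requires $s:A$ and $t:A$.

Apart from this convention and the omission of (∗∗), we differ from [1] in taking (conv) and the general form of (cong) as primitive. There they follow from the subsumption and congruence results. We also state (cases) for a term instead of a variable.

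**Lemma 1 (Basic Reasoning).**

1. Weakening, substitution and removal of a derivable assumption are admissible.
2. If $\Delta\vdash u:B$ and $\vec s,\vec t:\Delta$ are componentwise equal, then $u[\vec x/\vec s]=u[\vec x/\vec t]$. Equality is transitive and passes to supertypes.
3. The classical rules for connectives and quantifiers are derivable, as are Boolean and functional extensionality.
4. (Transfer) If $s:A/r$ and $x{:}A,\ \triangleright x=_{A/r}s\vdash\varphi$, then $\varphi[x/s]$ is a derivable Boolean.

*Proof.* (1) is an induction on derivations in which only the lookup rules need the hypothesis.

For (2), apply $\lambda\Delta.\,u$ to both records and use (app) and $\beta$. The rules (cong) and (conv) supply the typings. The case of one variable and $B=\mathsf{bool}$ needs no transitivity and yields it. The case $u=x$ gives the claim about supertypes.

Part (3) goes as in HOL [13]. Rule (cases) gives $F\Rightarrow(F=\mathsf{true})$, double negation and Boolean extensionality. Rules (ξ) and (app) give the rules for $\forall$, and (ξ) with $\eta$ gives functional extensionality. The other rules follow by unfolding definitions. No step needs types to be simple or non-empty.

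For (4), apply (QE) with $t:=\varphi$ and $B:=\mathsf{bool}|_{\lambda z.z}$. Its last premise holds because both sides are true. Conclude by (RE), (RP) and $\beta$. ∎

We use parts (1)–(3) tacitly. We also use the type
$$[\varphi]:=\mathsf{bool}|_{\lambda z.\,z\wedge\varphi}.$$
If $z:[\varphi]$, then $\varphi$ holds and $z=\mathsf{true}$. Conversely, $\varphi$ gives $\mathsf{true}:[\varphi]$. So an assumption can be traded for a variable.

**HOL** is the fragment with nullary type symbols and without refinements or quotients. It has one extra rule, *non-emptiness*: from $\Gamma,x{:}\sigma\vdash F$ infer $\Gamma\vdash F$ if $x$ is not free in $F$.

The **translation** assigns to a type $A$ a HOL type $\overline A$ and a relation $A^*$ on it:

$$
\begin{array}{l|l|l}
A&\overline A&A^*\,u\,v\\\hline
\mathsf{bool}&\mathsf{bool}&u=v\\
a\,\vec t&a&a^*\,\overline{t_1}\dots\overline{t_k}\,u\,v\\
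\Pi x{:}A.\,B&\overline A\to\overline B&\forall x,y.\ A^*\,x\,y\Rightarrow B^*\,(u\,x)\,(v\,y)\\
A|_p&\overline A&A^*\,u\,v\wedge\overline p\,u\wedge\overline p\,v\\
A/r&\overline A&\overline r\,u\,v\wedge A^*\,u\,u\wedge A^*\,v\,v
\end{array}
$$

On terms it is homomorphic, except that $\overline{s=_At}:=A^*\,\overline s\,\overline t$. It commutes with substitution.

An entry $\triangleright F$ becomes $\triangleright\overline F$. A declaration $x{:}A$ becomes $x{:}\overline A,\ \triangleright A^*\,x\,x$, and likewise for constants. A declaration $a{:}\Pi\Delta.\,\mathsf{tp}$ becomes a type $a$, a constant $a^*:\overline{A_1}\to\dots\to\overline{A_k}\to a\to a\to\mathsf{bool}$, and the universal closures of

$$a^*\,\vec x\,u\,v\Rightarrow u=v,\tag{A1}$$
$$A_1^*\,x_1\,x_1'\wedge\dots\wedge A_k^*\,x_k\,x_k'\ \Rightarrow\ a^*\,\vec x=a^*\,\vec x'.\tag{A2}$$

Only (A2) is new.

## 3 Counterexamples and Corrections

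The examples in this section use the calculus and translation as printed in [1]. The proof of Transfer works there too. Let $U:=\mathsf{bool}/(\lambda x,y.\,\mathsf{true})$. Then $\mathsf{true}=_U\mathsf{false}$, and $U^*$ is the total relation.

**Example 1 (Arguments of Type Symbols).** Declare $a:U\to\mathsf{tp}$ and $c:a\,\mathsf{true}$. Congruence gives $c:a\,\mathsf{false}$, so completeness requires $a^*\,\mathsf{false}\,c\,c$. Without (A2) this has a countermodel: let $a$ be a singleton and put $a^*\,x\,u\,v:=x$.

**Example 2 (Presuppositions).** Transfer gives $x{:}U\vdash x=_{\mathsf{bool}}x$. The printed rule (ξ) has no typing premises, so it yields
$$(\lambda x{:}U.\,x)=_{U\to\mathsf{bool}}(\lambda x{:}U.\,x).$$
The translation of this equation says that all Booleans are equal.

**Example 3 (Quotiented Codomains).** The axiom (∗∗) of [1] is
$$\Pi x{:}A.\,(B/r)\ \prec:\ (\Pi x{:}A.\,B)/r',\qquad r':=\lambda f,g.\ \forall x{:}A.\ r\,(f\,x)\,(g\,x).$$
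One instance is $U\to U\prec:(U\to\mathsf{bool})/r'$. By (app), every $g:U\to\mathsf{bool}$ satisfies $g\,\mathsf{true}=_{\mathsf{bool}}g\,\mathsf{false}$. Transfer therefore makes
$$G:=\forall f{:}U\to U.\ f\,\mathsf{true}=_{\mathsf{bool}}f\,\mathsf{false}$$
well-typed and derivable. But HOL refutes $\overline G$ by taking the identity for $f$.

Each example refutes the printed completeness theorem. In Example 3, the printed soundness theorem would also give $\neg G$, so it can hold only if the empty theory is inconsistent.

After removing (∗∗), some choice must remain derivable. For nullary type symbols $b,d$, HOL proves the translation of
$$\forall f{:}d\to b/r.\ \exists g{:}d\to b.\ \forall x{:}d.\ g\,x=_{b/r}f\,x$$
with the witness $g:=f$. We use the first choice principle discussed in [1, Sect. 6], with parameters.

**Definition 1 (Representatives).** For a telescope $\Delta$ with variables $\vec x$ and a type $\Delta\vdash_TA/r\ \mathsf{tp}$, the corresponding instance of (Rep) is
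$$\exists g:(\Pi\Delta.\ A/r\to A).\ \forall\Delta.\ \forall y{:}A/r.\ g\,\vec x\,y=_{A/r}y.\tag{Rep}$$

From now on we use the calculus and translation of Sect. 2.

## 4 Completeness

**Theorem 1 (Completeness).** In the corrected system of Sect. 2, well-formed theories and contexts have well-formed translations. Moreover, each judgment on the left, over $T$ and $\Gamma$, implies the statements on the right, over $\overline T$ and $\overline\Gamma$:

$$
\begin{array}{l|l}
\text{DHOL}&\text{HOL}\\\hline
A\ \mathsf{tp}&\overline A\ \mathsf{tp},\text{ and }A^*\text{ is a PER on }\overline A\\
A\equiv B&\overline A=\overline B,\text{ and }A^*\,u\,v\Leftrightarrow B^*\,u\,v\\
A\prec:B&\overline A=\overline B,\text{ and }A^*\,u\,v\Rightarrow B^*\,u\,v\\
t:A&\overline t:\overline A,\text{ and }A^*\,\overline t\,\overline t\\
F&\overline F
\end{array}
$$

*Proof.* The claims about HOL well-formedness, typing and type equality follow by induction. Erasure ignores terms inside types, so each typing rule becomes a HOL typing rule, a repetition of a premise, or a substitution.

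For the other claims we compare two environments. Let $\gamma,\gamma'$ be two copies of the variables of $\Gamma$, and use a subscript to show which copy an expression uses. Let $\gamma\sim\gamma'$ be the conjunction of $A^*_\gamma\,x\,x'$ for all $x{:}A$ in $\Gamma$ and of $\overline F_\gamma$ for all $\triangleright F$ in $\Gamma$. We show by induction on derivations that HOL proves:

- (C) for a context: $\sim$ is a PER;
- (T) for $A\ \mathsf{tp}$: if $\gamma\sim\gamma'$, then $A^*_\gamma$ is a PER and coincides with $A^*_{\gamma'}$;
- (E) for $A\equiv B$: if $\gamma\sim\gamma$, then $A^*_\gamma$ coincides with $B^*_\gamma$;
- (M) for $t:A$: if $\gamma\sim\gamma'$, then $A^*_\gamma\,\overline t_\gamma\,\overline t_{\gamma'}$;
- (V) for $F$: if $\gamma\sim\gamma$, then $\overline F_\gamma$.

The assumptions of $\overline\Gamma$ say exactly that $\gamma\sim\gamma$, so this suffices. The subtyping row is (M) for the environments $(\gamma,u)$ and $(\gamma,v)$.

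*Contexts.* Use (T) for a new variable and (M) at $\mathsf{bool}$ for a new assumption.

*Types.* The case $\mathsf{bool}$ is immediate. For $a\,\vec t$, axiom (A1) gives a PER, and (A2) with (M) for $\vec t$ gives invariance.

For $\Pi x{:}A.\,B$, the PER $B^*_{\gamma,x}$ is unchanged when $(\gamma,x)$ is replaced by a related environment. This gives invariance. Symmetry and transitivity follow from those of $B^*$, since $A^*\,x\,y$ implies $A^*\,y\,x$ and $A^*\,x\,x$.

For $A|_p$ and $A/r$, (M) says that $\overline p$ and $\overline r$ keep their truth values under related environments and arguments. By (V), $\overline r$ is an equivalence relation on the domain of $A^*$. This gives (T), and also $A^*\subseteq(A/r)^*$.

*Type equality.* In (cong), the equations make the two extended environments related, so (T) for $B$ applies. Rule (congΠ) follows by unfolding. Rule (antisym) follows from the two inclusions given by (M).

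*Typing.* Lookup holds by the definition of $\sim$ and $\overline T$, and (conv) holds by (E). Abstraction and application are the two directions of the definition of $(\Pi x{:}A.\,B)^*$.

An equation keeps its truth value because $A^*$ is an invariant PER. For $F\Rightarrow G$, the two values of $\overline F$ agree, and if they are true, the two values of $\overline G$ agree. Rules (RI), (RE) and (QI) follow from the facts about $\overline p$ and $\overline r$ above.

For (QE), put $u:=\overline s_\gamma$ and $u':=\overline s_{\gamma'}$. They are related by $(A/r)^*$, so both lie in the domain of $A^*$. Hence $(\gamma,u)\sim(\gamma',u)$ in the context of the second premise. Also $(\gamma',u,u')$ is related to itself in the context of the third. These premises give
$$B^*_{\gamma,u}\ \overline t_{\gamma,u}\ \overline t_{\gamma',u}\qquad\text{and}\qquad B^*_{\gamma',u}\ \overline t_{\gamma',u}\ \overline t_{\gamma',u'}.$$
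The two PERs coincide by (T), and transitivity gives (M).

*Validity.* The rules for lookup, implication and Booleans become the same HOL rules. For reflexivity, $\beta$ and $\eta$, the translated sides are equal in HOL, and the left one is related to itself by (M). Symmetry follows from (T), and (app) by unfolding.

For (ξ), assume $A^*\,x\,y$. The premise relates $\overline s_{\gamma,x}$ to $\overline t_{\gamma,x}$. The presupposed typing of $t$ relates the latter to $\overline t_{\gamma,y}$.

Rule (RP) extracts a conjunct, and (R=) holds because $\overline p$ respects $A^*$. In (Q=), the two extra conjuncts hold by (M). ∎

## 5 Soundness

Following [1], a type symbol $a$ is *inhabited* if $\vdash_T\exists y{:}a\,\vec t.\ \mathsf{true}$ for some well-formed instance $a\,\vec t$.

**Theorem 2 (Soundness).** In the corrected system of Sect. 2, let $T$ be a well-formed theory whose type symbols are all inhabited. If $\Gamma\vdash_TF:\mathsf{bool}$ and HOL derives $\overline\Gamma\vdash_{\overline T}\overline F$, then $\Gamma\vdash F$ is derivable from $T$ and finitely many instances of (Rep). No instance is needed if the derivation of $\Gamma\vdash_TF:\mathsf{bool}$ forms no quotient type.

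Fix a derivation $\mathcal D$ of $\Gamma\vdash_TF:\mathsf{bool}$. It includes the well-formedness of $T$ and $\Gamma$.

For each judgment $\Theta\vdash A/r\ \mathsf{tp}$ in $\mathcal D$, trade the assumptions of $\Theta$ for variables and assume a witness $g$ of the resulting instance of (Rep). Apply $g$ to the variables of $\Theta$, with $\mathsf{true}$ for the traded assumptions. This gives
$$\Theta\vdash\rho:A/r\to A\qquad\text{with}\qquad\rho\,y=_{A/r}y.$$
These finitely many witnesses stay implicit until the end. All reasoning below takes place in DHOL.

### 5.1 HOL Types as Telescopes

Equality of records is the conjunction of their componentwise equations. It is well-formed because each conjunct may use the preceding ones.

For closed telescopes $\Delta$, with variables $\vec x$, and $\Xi=(y_j{:}B_j)_j$, define
$$\Delta\to\Xi\ :=\ \big(f_j:\Pi\Delta.\ B_j[y_1/f_1\vec x,\dots,y_{j-1}/f_{j-1}\vec x]\big)_j.$$
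Application and abstraction are componentwise: $\vec f\,\vec s:=(f_j\,\vec s)_j$ and $\lambda\Delta.\,\vec t:=(\lambda\Delta.\,t_j)_j$. They have the expected types, for abstraction by $\beta$ and (cong). The rules $\beta$, $\eta$, (ξ) and (app) hold for records because they hold for each component. We therefore write records as single letters.

Assign a closed telescope $\sigma^\dagger$ to each HOL type $\sigma$:

$$
\begin{aligned}
\mathsf{bool}^\dagger&:=(z{:}\mathsf{bool}),\\
(\sigma\to\tau)^\dagger&:=\sigma^\dagger\to\tau^\dagger,\\
a^\dagger&:=\big(P:\Pi\Delta.\,\mathsf{bool},\ \ q:\Pi\Delta.\,[P\,\vec x]\to a\,\vec x\big)\quad\text{for }a{:}\Pi\Delta.\,\mathsf{tp}.
\end{aligned}
$$

A record of $a^\dagger$ is a *partial section* of the family $a$: it picks an element of $a\,\vec x$ wherever $P\,\vec x$ holds. An element $y:a\,\vec t$ determines the section defined only at $\vec t$:
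$$\langle\vec t,y\rangle:=(\lambda\Delta.\ \vec x=\vec t,\ \ \lambda\Delta.\,\lambda z.\ y).$$
This is well-typed because $z$ provides $\vec x=\vec t$, and hence $a\,\vec t\equiv a\,\vec x$.

Partial sections allow us to remove an assumption from the typing of a record.

**Lemma 2 (Extension).** If $\Theta,\triangleright\varphi\vdash k:\sigma^\dagger$, there is a record $\Theta\vdash k^\varphi:\sigma^\dagger$ such that $\Theta,\triangleright\varphi\vdash k^\varphi=k$.

*Proof.* By induction on $\sigma$. At $\mathsf{bool}$ take $\varphi\wedge k$. At a function type take $\lambda m.\,(k\,m)^\varphi$. At a base type, with $k=(P,q)$, take
$$(\lambda\Delta.\ \varphi\wedge P\,\vec x,\ \ \lambda\Delta.\,\lambda z.\ q\,\vec x\,\mathsf{true}).$$
Here $z$ provides both $\varphi$ and $P\,\vec x$, so the second component is well-typed. In each case the equation follows by extensionality. ∎

### 5.2 Codes

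For a DHOL type $A$, put $\hat A:=\overline A^{\,\dagger}$. For $t:A$ and $n:\hat A$ we define a formula $R_A(t,n)$, read "$n$ codes $t$":

$$
\begin{aligned}
R_{\mathsf{bool}}(t,n)&:=(t=n)\\
R_{a\,\vec s}(t,n)&:=(n=\langle\vec s,t\rangle)\\
R_{\Pi x:A.B}(t,n)&:=\forall x{:}A.\ \forall m{:}\hat A.\ R_A(x,m)\Rightarrow R_B(t\,x,\ n\,m)\\
R_{A|_p}(t,n)&:=R_A(t,n)\\
R_{A/r}(t,n)&:=\exists y{:}A.\ R_A(y,n)\wedge y=_{A/r}t
\end{aligned}
$$

This is a Boolean, by induction on the formation of $A$. The definition commutes with substitution in $A$, $t$ and $n$. We write $C_A(n)$ for $\exists x{:}A.\ R_A(x,n)$.

**Lemma 3 (Encoding and Decoding).** If $\Theta\vdash A\ \mathsf{tp}$ occurs in $\mathcal D$, there are
$$\Theta,\ x{:}A\vdash{\uparrow_A}x:\hat A\qquad\text{and}\qquad\Theta,\ n{:}\hat A,\ \triangleright C_A(n)\vdash{\downarrow_A}n:A$$
such that $R_A(x,{\uparrow_A}x)$ holds and $R_A(x,n)$ implies $x=_A{\downarrow_A}n$. In particular, a record codes at most one element of $A$.

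*Proof.* By induction on the formation of $A$.

*Booleans.* Both maps are the identity.

*Base types.* For $a\,\vec t$, put ${\uparrow}x:=\langle\vec t,x\rangle$ and ${\downarrow}(P,q):=q\,\vec t\,\mathsf{true}$. If $(P,q)=\langle\vec t,x\rangle$, then $P\,\vec t$ holds, so this term is well-typed and equals $x$.

*Refinements.* Use the maps for $A$. If $n$ codes $x:A|_p$, then ${\downarrow_A}n$ equals $x$ and so satisfies $p$.

*Quotients.* Put ${\uparrow}x:={\uparrow_A}(\rho\,x)$ and ${\downarrow}n:={\downarrow_A}n$. The witness for $R_{A/r}(x,{\uparrow}x)$ is $\rho\,x$. If $y$ witnesses $R_{A/r}(x,n)$, then $x=_{A/r}y=_A{\downarrow_A}n$.

*Functions.* For $\Pi x{:}A.\,B$, put
$${\downarrow}n:=\lambda x{:}A.\ {\downarrow_B}\big(n\,({\uparrow_A}x)\big),\qquad{\uparrow}f:=\lambda m{:}\hat A.\ \Big(\big({\uparrow_B}(f\,x)\big)[x/{\downarrow_A}m]\Big)^{C_A(m)}.$$
If $n$ codes $f$, then $n\,({\uparrow_A}x)$ codes $f\,x$. So ${\downarrow}n$ is well-typed, and it equals $f$ by extensionality.

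The record ${\uparrow}f$ is well-typed by Lemma 2. If $m$ codes $x$, then $C_A(m)$ holds and ${\downarrow_A}m=x$. Hence $({\uparrow}f)\,m={\uparrow_B}(f\,x)$, which codes $f\,x$. ∎

### 5.3 The Round Trip

We now interpret each HOL term $u:\sigma$ over $\overline T$ as a record $u^\dagger:\sigma^\dagger$. A variable $x$ becomes a fresh list of variables $\hat x$. Abstraction, application and equality become their record versions, and implication is unchanged.

For a constant $c{:}A$ of $T$, put $c^\dagger:={\uparrow_A}c$. For a type symbol $a{:}\Pi\Delta.\,\mathsf{tp}$, put
$$(a^*)^\dagger:=\lambda\vec m,n,n'.\ \exists\Delta.\ \bigwedge_iR_{A_i}(x_i,m_i)\wedge\exists y{:}a\,\vec x.\ R_{a\,\vec x}(y,n)\wedge R_{a\,\vec x}(y,n').$$
The interpretation preserves typing and commutes with substitution. Up to equivalence, it also commutes with the connectives and quantifiers.

Write $\hat t$ for $\overline t^{\,\dagger}$, and write $\approx_A$ for the interpretation of $A^*$. These are well-typed by Theorem 1. Let $\Theta^+$ arise from $\Theta$ by inserting $\hat x{:}\hat A,\ \triangleright R_A(x,\hat x)$ after every declaration $x{:}A$.

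**Lemma 4 (Round Trip).** For judgments occurring in $\mathcal D$ with context $\Theta$, the following are derivable in $\Theta^+$.

- (a) For $A\ \mathsf{tp}$: $n\approx_An'$ iff some $x:A$ is coded by both $n$ and $n'$.
- (b) For $t:A$: $R_A(t,\hat t)$.
- (c) For $A\equiv B$: $R_A(x,n)\Leftrightarrow R_B(x,n)$.

*Proof.* By simultaneous induction on derivations. There are no cases for the validity rules, since a validity premise is already a DHOL fact that we can use in $\Theta^+$.

**(a)** The case $\mathsf{bool}$ is immediate.

*Base types.* Suppose that $\vec m$ codes $\vec t:\Delta$ componentwise. By the uniqueness in Lemma 3, any $\vec x$ coded by $\vec m$ has $x_1=t_1$, then $x_2=t_2$, and so on. Thus
$$(a^*)^\dagger\,\vec m\,n\,n'\ \Leftrightarrow\ \exists y{:}a\,\vec t.\ R_{a\,\vec t}(y,n)\wedge R_{a\,\vec t}(y,n').\tag{1}$$
By (b), this applies to $m_i:=\hat t_i$.

*Refinements.* By (b) for $p$, we have $\hat p\,n=p\,x$ whenever $n$ codes $x$. So $n\approx_{A|_p}n'$ says that $n$ and $n'$ code a common $x:A$ satisfying $p$.

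*Quotients.* By (b) for $r$, we have $\hat r\,n\,n'=r\,y\,y'$ whenever $n$ codes $y$ and $n'$ codes $y'$. So $n\approx_{A/r}n'$ says that $n$ and $n'$ code elements $y,y':A$ with $r\,y\,y'$. By (Q=), this is the claim.

*Functions.* By the induction hypotheses, $n\approx_{\Pi x:A.B}n'$ is equivalent to:

> For all $x:A$ and all codes $m,m'$ of $x$, the records $n\,m$ and $n'\,m'$ code a common element of $B$.

This holds if $n$ and $n'$ both code $f$, with $f\,x$ as the common element.

Conversely, assume it holds. Then $f:=\lambda x{:}A.\ {\downarrow_B}(n\,({\uparrow_A}x))$ is well-typed. Using the pair of codes $({\uparrow_A}x,m')$, we see that $n'\,m'$ codes $f\,x$ for every code $m'$ of $x$. In particular $n'\,({\uparrow_A}x)$ does. Using the pair $(m,{\uparrow_A}x)$ and uniqueness, we see that $n\,m$ codes $f\,x$ too. So $n$ and $n'$ both code $f$.

**(b)** Variables are covered by $\Theta^+$, constants by Lemma 3, and (conv) by (c). Abstraction and application are the two directions of the definition of $R_{\Pi x:A.B}$. Rules (RI) and (RE) leave the claim unchanged. For (QI), take $t$ as the witness.

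*Equations.* By (a), $\hat s\approx_A\hat t$ says that $\hat s$ and $\hat t$ code a common element. They code $s$ and $t$, so by uniqueness this is equivalent to $s=_At$.

*Implications.* For $G\Rightarrow H$ we have $G=\hat G$, and $H=\hat H$ under the assumption $G$. Hence $(G\Rightarrow H)=(\hat G\Rightarrow\hat H)$.

*Rule (QE).* Put $n:=\hat t[\hat x/\hat s]$. The goal is $R_B(t,n)[x/s]$. By Transfer, it suffices to prove $R_B(t,n)$ for an arbitrary $x:A$ with $x=_{A/r}s$.

The induction hypothesis for $s$ provides $x':A$ with $x'=_{A/r}s$ and $R_A(x',\hat s)$. Apply the induction hypothesis to the presupposed typing $t[x/x']:B$, with the code ${\uparrow_A}x$ for $x$ and the code $\hat s$ for $x'$. This gives $R_B(t[x/x'],n)$. The last premise of (QE) says $t=_Bt[x/x']$, so $R_B(t,n)$ follows.

**(c)** For (cong), apply Lemma 1(2) to the Boolean $R_B(y,n)$ over the telescope $\Delta,\,y{:}B$. For (congΠ), unfold $R$ and use both induction hypotheses. For (antisym), claim (b) for $x{:}A\vdash x:B$ says that $R_A(x,\hat x)$ implies $R_B(x,\hat x)$. The other premise gives the converse. ∎

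### 5.4 Proof of Theorem 2

First, every axiom of $\overline T$ has a derivable interpretation.

- For an axiom $G$ of $T$, Lemma 4(b) gives $G=\hat G$.
- For $c{:}A$, the record $c^\dagger$ codes $c$, so $c^\dagger\approx_Ac^\dagger$ by Lemma 4(a).
- In (A1), both records equal the same $\langle\vec x,y\rangle$.
- In (A2), apply Lemma 4(a) successively to $A_1,\dots,A_k$. This shows that the two argument lists code a common $\vec x:\Delta$. The conclusion follows from (1) and extensionality.

Second, the interpretation preserves every HOL rule. The equality rules hold for records by Sect. 5.1. The rules for assumptions, implication and Booleans are DHOL rules.

For non-emptiness, it suffices to derive that each $\sigma^\dagger$ has a record. At $\mathsf{bool}$ take $\mathsf{true}$, and at function types take a constant function. At a base type take $\langle\vec t,y\rangle$, with $y:a\,\vec t$ provided by inhabitation.

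The given HOL derivation therefore yields $\overline\Gamma^{\,\dagger}\vdash\hat F$. The assumptions of $\overline\Gamma^{\,\dagger}$ hold in $\Gamma^+$, just as in the first two items above. Thus $\Gamma^+\vdash\hat F$, and Lemma 4(b) gives $\Gamma^+\vdash F$.

Substitute ${\uparrow_A}x$ for each $\hat x$. The added assumptions become derivable by Lemma 3, leaving $\Gamma\vdash F$. Finally, discharge the witnesses of (Rep) by existential elimination. ∎

**Corollary 1.** In the corrected system, let $T$ be well-formed with all type symbols inhabited, and let $\Gamma\vdash_TF:\mathsf{bool}$. Then $\Gamma\vdash F$ follows from $T$ and instances of (Rep) iff $\overline\Gamma\vdash\overline F$ follows from $\overline T$ and translations of such instances.

*Proof.* Apply Theorems 1 and 2 to $T$ extended by the finitely many instances used. ∎

**Remark 1 (Consistency and Inhabitation).** Translations of (Rep) hold in every full set-theoretic model of $\overline T$. Let $g\,\vec x\,y$ be the element that a fixed choice function picks from the $(A/r)^*$-class of $y$, or $y$ itself if that class is empty. By (T), related inputs give the same class. So, by Theorem 1, the empty theory with (Rep) is consistent.

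The proof of Theorem 1 never uses non-emptiness, so it also applies to such models with empty base types. Let $T$ declare only $a{:}\mathsf{tp}$, and let $F:=\exists f:[\mathsf{false}]\to a.\ \mathsf{true}$. HOL proves $\overline F$ using a constant function. But $\overline F$ is false when $a$ is empty, so $F$ is not derivable even with (Rep). The inhabitation hypothesis, which [1] expects to be redundant, therefore cannot be dropped from Theorem 2.

## 6 Conclusion and Future Work

The translation theorem of [1] fails as printed. After three corrections, completeness follows from one induction with two environments. Soundness, for inhabited type symbols and relative to (Rep), follows by interpreting HOL base types as partial sections and checking one logical relation.

Each of these two hypotheses enters once. Inhabitation justifies HOL's non-emptiness rule, and (Rep) encodes the elements of a quotient. We do not claim that (Rep) is the weakest sufficient principle. It remains to find a natural choice principle for which the translation is sound and whose own translation HOL already proves.
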